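# One Wrong Edge per Node: A Sharp Degree Threshold for Consistent Estimation of Mixed Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mixed Membership Stochastic Block Model (MMSB) when an adversary may add or delete one edge at every node. First consider two communities with equal expected degree $d$, positive edge probabilities, and i.i.d. memberships with a fixed law that has a positive continuous density and possibly atoms at the pure nodes. We find an explicit constant $\Lambda$ that governs when all memberships can be estimated uniformly. If $\Lambda<1$, then $d\gg\log n$ suffices. If $\Lambda>1$, no estimator is uniformly consistent for $C\log n\le d\le\exp\sqrt{\log\Lambda\cdot\log n}$. A polynomial-time algorithm that knows the model parameters succeeds once this exponent is multiplied by any constant larger than one. For any fixed number of communities, we also consider the worst case over models with at least one pure node per community and a fixed, sufficiently large bound on the conditioning. There, consistent estimation in Frobenius norm has a threshold of the same form $\exp(\Theta(\sqrt{\log n}))$, which the SPOC algorithm attains up to the constant in the exponent.

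## 1 Introduction

Nodes of social and biological networks often take part in several communities at once. The MMSB [2] describes this by giving each node a vector of community weights. The statistical task is to recover these vectors, and the matrix of interactions between communities, from a single graph.

Panov, Slavnov and Ushakov [18] proposed the algorithm SPOC for this task. It embeds the nodes using the leading eigenvectors of the adjacency matrix, locates one nearly pure node per community by successive projections, and expresses all other nodes through the selected ones. The selected nodes are extreme points of the embedding, so the analysis has to control every row of it. The row-wise bound of [18] is deterministic, and it gives consistency when the degree $d$ is much larger than $\sqrt{n\log n}$. Later work reduced the required degree to a power of $\log n$ [10, 12, 14] (see also [1]), and improved the estimate of the interaction matrix when pure nodes are plentiful [17].

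These improvements rely on independence of the edges, which observed networks can satisfy only approximately. We ask whether the guarantees survive a very mild violation of the model: each node has one wrong edge among its roughly $d$ edges. Such a perturbation has spectral norm at most $1$, far below the sampling noise $\sqrt d$.

The results we know do not answer this question. General deterministic row-wise bounds such as [4] need the absolute row sums of the noise to be small compared with the signal, whereas for a sparse random graph both are of order $d$. Work on robust community detection [5, 8, 13, 16] treats discrete labels and the fraction of correctly labelled nodes. The closest work in technique is that of Hopkins and Li [9]. They couple two binary broadcast processes on a tree so that the fraction of disagreeing labels decays with depth. Our coupling also runs down a tree. It uses the continuity of memberships to shrink every individual discrepancy, and it preserves the law of the whole graph exactly.

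We show that one wrong edge per node can raise the required degree above every power of $\log n$. The contributions are as follows.

1. For two communities with equal expected degrees and a regular membership law (Condition 2), we identify an *amplification constant* $\Lambda$. If $\Lambda>1$, then with probability at least $1/3$, changing $\Delta$ edges per node can force an error of order $\min\{1,(\Delta/d)\Lambda^{\log n/\log d}\}$ at some node, whatever the estimator.
2. In the same model with known parameters and $\Delta\le\sqrt d$, an iterative algorithm attains this bound up to the usual sampling error, a logarithmic factor and an arbitrarily small increase of $\Lambda$. This determines the degree threshold, including the constant in its exponent. For $\Lambda<1$ there is no amplification.
3. For any fixed number of communities, we bound the error of SPOC under the same corruptions. Over a class of well-conditioned models with pure nodes, every estimator suffers the same amplification, up to an absolute constant in the base.

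Section 2 defines the model and Section 3 the algorithms. Section 4 states the guarantees, and Section 5 concludes. Sections 6–8 contain the analysis.

## 2 Mixed membership stochastic block model with local corruptions

### 2.1 The model

Let $\Theta\in[0,1]^{n\times K}$ have rows $\theta_i$, where $K\ge2$. Let $B\in[0,1]^{K\times K}$ be symmetric and put
$$P=\Theta B\Theta^{\mathsf T}.$$
The *clean graph* $A^\circ$ is symmetric with zero diagonal, and its entries $A^\circ_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent given $\Theta$. The following condition makes the parameters identifiable up to relabelling [18].

**Condition 1 (Identifiability).** Each row of $\Theta$ sums to one, $B$ is nonsingular, and each community $k$ has a pure node, that is, a node with $\theta_{ik}=1$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute row sum, $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm, and $\lambda_k$ for the $k$-th singular value. Scalar functions act on vectors entrywise.

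### 2.2 Local corruptions

For an integer $\Delta\ge1$, let $\mathcal N_\Delta(A^\circ)$ be the set of adjacency matrices $A$ with
$$\|A-A^\circ\|_\infty\le\Delta .$$
An adversary who knows $\Theta$, $B$ and $A^\circ$ picks $A\in\mathcal N_\Delta(A^\circ)$, and we observe only $A$. For $\Delta=1$ the altered pairs form a matching. We use three losses, each minimized over permutation matrices $\Pi$:
$$\mathrm{err}_\infty=\min_\Pi\|\hat\Theta-\Theta\Pi\|_{2,\infty},\qquad
\mathrm{err}_\Theta=\min_\Pi\frac{\|\hat\Theta-\Theta\Pi\|_F}{\|\Theta\|_F},\qquad
\mathrm{err}_B=\min_\Pi\frac{\|\hat B-\Pi^{\mathsf T}B\Pi\|_F}{\|B\|_F}.$$
The last two are the losses of [18].

### 2.3 The amplification constant

For $K=2$ and i.i.d. memberships, put $x_i=2(\theta_{i1}-\mathbb E\theta_{i1})$. These *labels* have a centered law $\mu$ on an interval $I$ of length $2$, whose endpoints correspond to pure nodes. The probability $P_{ij}$ has the form $a+b(x_i+x_j)+cx_ix_j$, and the two communities have equal expected degrees exactly when $b=0$.

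**Condition 2 (Balanced two-community model).**

1. The labels are i.i.d. with a fixed centered law $\mu$. In the interior of $I$ it has a positive continuous density $m$. Atoms at the endpoints are allowed.
2. $P_{ij}=\frac dn f(x_i,x_j)$, where $f(x,y)=1+\beta xy$, the number $\beta\neq0$ is fixed, and $f>0$ on $I\times I$.

For $y$ in the interior of $I$, define
$$h(y)=\int_{(y,\infty)}z\,\mu(dz)>0,\qquad \tau(y)=\frac{h(y)}{m(y)} .$$
The function $\tau$ is known as the Stein kernel of $\mu$. The amplification constant is
$$\Lambda=\inf_{x,y\in\operatorname{int}I}\ \frac{f(x,y)}{|\beta|\sqrt{\tau(x)\tau(y)}} .\tag{1}$$

**Example.** Let $\theta_i\sim\mathrm{Dirichlet}(\alpha,\alpha)$, $B_{11}=B_{22}=p$ and $B_{12}=q$, with distinct $p,q>0$. Then $I=[-1,1]$, $\beta=(p-q)/(p+q)$ and $\tau(y)=(1-y^2)/(2\alpha)$. We have $f(x,y)\ge1-|xy|\ge\sqrt{(1-x^2)(1-y^2)}$, with equality at the origin. Hence
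$$\Lambda=2\alpha/|\beta| .$$
In particular, $\Lambda>1$ whenever $\alpha\ge1/2$.

## 3 Algorithms

### 3.1 Successive projections

SPOC [18] takes the $K$ eigenvalues of $A$ of largest modulus, collected in a diagonal matrix $\hat L$, and their eigenvectors $\hat U$. It applies the preconditioned successive projection algorithm (SPA) to the rows of $\hat U$ and obtains a set $J$ of $K$ indices. With $\hat F=\hat U[J,:]$, it returns $\hat\Theta=\hat U\hat F^{-1}$ and $\hat B=\hat F\hat L\hat F^{\mathsf T}$.

### 3.2 Iterated rounding

To reach the constant (1) we use a nonlinear update. As motivation, suppose we estimate a label $x$ by counting the neighbours whose labels exceed a level $y$. The expected count has slope $d\beta h(y)$ in $x$. An error $\delta$ in the neighbours' labels changes the count by about $d f(x,y)m(y)\delta$. One step therefore multiplies errors by $f(x,y)/(|\beta|\tau(y))$, and alternating between two levels gives the ratio in (1).

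Given $\Lambda'>\Lambda$, choose interior points $y_0,y_1$ at which that ratio is below $\Lambda'$. For $j=0,1$, let $g_j$ be a smooth, nonconstant, nondecreasing function with $\int g_j\,d\mu=0$. Its derivative is supported in a small neighbourhood of $y_j$, whose size is fixed in (6) and does not depend on $n$.

Let $\nu^2$ be the variance of $\mu$. For $v\in\mathbb R^n$ with empirical mean $\bar v$ and standard deviation $\mathrm{sd}(v)$, set
$$S(v)=\nu\,(v-\bar v\mathbf 1)/\mathrm{sd}(v),$$
with $S(v)=0$ for constant $v$.

**Algorithm 1 (Iterated rounding).**
*Input:* $A$, the law $\mu$, the sign of $\beta$, and $g_0,g_1$. *Output:* $\hat\Theta$.

1. Let $u$ be a unit eigenvector of $(\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/n)A(\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/n)$ for an eigenvalue of largest modulus.
2. Put $z^0=\pm\nu\sqrt n\,u$, with the sign that makes the empirical law of $z^0$ closer to $\mu$ in the $1$-Wasserstein distance.
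3. For $s=1,\dots,2\lceil\log_2n\rceil$, put $z^s=S\big(\operatorname{sign}(\beta)\,A\,g_{s\bmod 2}(z^{s-1})\big)$.
4. Clip the last iterate to $I$ and convert the labels to memberships.

Local refinement of a spectral estimate is a classical idea (see [3]). The robustness of recursive majority for discrete labels is studied in [16].

## 4 Provable guarantees

Throughout, we put
$$\ell=\frac{\log n}{\log d}.$$
Constants $c,C>0$ depend only on the fixed parameters: $\mu,\beta,\Lambda'$ in Theorems 1 and 2, and $K,\kappa$ in Theorem 3. Every result in this section assumes
$$C\log n\le d\le n/C\tag{2}$$
with a sufficiently large $C$.

**Theorem 1.** *Assume Condition 2 with $\Lambda>1$, and let $\Delta\ge1$. Take any estimator, which may depend on $\mu,\beta,d,\Delta$. With probability at least $1/3$, there is $A\in\mathcal N_\Delta(A^\circ)$ on which*
$$\mathrm{err}_\infty\ge c\min\Big\{1,\ \frac\Delta d\,\Lambda^{\ell}\Big\}.$$

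**Theorem 2.** *Assume Condition 2, and let $\Lambda'>\Lambda$ and $\Delta\le\sqrt d$. With probability at least $1-C/n$, Algorithm 1 satisfies*
$$\mathrm{err}_\infty\le C\Big(\sqrt{\frac{\log n}{d}}+\frac{\Delta+\log n}{d}\,\max\{1,\Lambda'\}^{\ell}\Big)$$
*for all $A\in\mathcal N_\Delta(A^\circ)$. If $\Lambda'\le1$, this holds for all $\Delta\le d/C$.*

Call an estimator *robustly consistent* if its largest $\mathrm{err}_\infty$ over $\mathcal N_\Delta(A^\circ)$ tends to zero in probability.

**Corollary 1 (Sharp threshold).** *Assume Condition 2.*

1. *If $\Lambda<1$, Algorithm 1 with $\Lambda'=1$ is robustly consistent whenever $d/\log n\to\infty$ and $\Delta=o(d)$.*
2. *Let $\Lambda>1$ and $\Delta=\lfloor d^a\rfloor$ for a fixed $a\in[0,1/2]$, so that $a=0$ means one edge per node. Put*
$$L_n=\sqrt{\frac{\log\Lambda\cdot\log n}{1-a}} .$$
*If $\log d\le L_n$, no estimator is robustly consistent. If $\log d\ge(1+\gamma)L_n$ for a fixed $\gamma>0$, Algorithm 1 with $\Lambda'=\Lambda^{1+\gamma}$ is robustly consistent.*

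Part 1 is immediate from Theorem 2. In part 2, the first hypothesis gives $\Lambda^\ell\ge d^{1-a}$. The second gives $(\Lambda')^\ell\le d^{(1-a)/(1+\gamma)}$ and $\log n=d^{o(1)}$.

**Remark 1.** Equal expected degrees are the hard case. If the two expected degrees differ by a fixed factor, then $\theta_{i1}$ is an affine function of the expected degree of node $i$. With known parameters, the observed degrees then give error $O(\sqrt{\log n/d}+\Delta/d)$.

Theorem 1 concerns the worst node. Under Condition 2 the average error stays small, as Step 2 of Section 8.5 shows. When a community has only one pure node, however, an error at that node changes the whole parametrization. This leads to a result for the Frobenius losses.

Fix $K\ge2$ and $\kappa\ge2$. Let $\mathcal P$ be the set of pairs $(\Theta,B)$ that satisfy Condition 1, $\max_{k,l}B_{kl}\le d/n$ and $\lambda_K(P)\ge d/\kappa$.

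**Theorem 3.**

(a) *Let $\Delta\le\sqrt d$, and suppose that*
$$\zeta=\sqrt{\frac{\log n}{d}}+\frac{\Delta+\log n}{d}\,(2\kappa)^{\ell}\le c .$$
*For every $(\Theta,B)\in\mathcal P$, with probability at least $1-C/n$, all three losses of SPOC are at most $C\zeta$ for all $A\in\mathcal N_\Delta(A^\circ)$.*

(b) *Let $\kappa\ge\max\{28,3K\}$ and $\Delta\ge1$. For every estimator there is $(\Theta,B)\in\mathcal P$ such that, with probability at least $1/3$, some $A\in\mathcal N_\Delta(A^\circ)$ gives*
$$\mathrm{err}_B\ge c\min\Big\{1,\ \frac\Delta d\Big(\frac{\kappa}{14}\Big)^{\ell}\Big\}.$$
*The same statement holds for $\mathrm{err}_\Theta$.*

Take $\Delta=1$ and $\kappa$ as in (b). Consistency over $\mathcal P$ is then impossible if $\log d\le\sqrt{\log(\kappa/14)\log n}$, and SPOC achieves it if $\log d\ge(1+\gamma)\sqrt{\log(2\kappa)\log n}$.

**Remark 2.** If $d$ is at least a fixed power of $n$, then $\ell$ is bounded. SPOC then has error $O(\sqrt{\log n/d})$ even with $\sqrt d$ wrong edges per node. So in this range, the gain of a factor $\sqrt{d/n}$ anticipated in [18, Remark 1] survives corruption.

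## 5 Conclusions

For sparse graphs, the known uniform guarantees in the MMSB can depend on the model holding exactly. In the balanced two-community model with $\Lambda>1$, altering a matching raises the necessary degree to $\exp((1+o(1))\sqrt{\log\Lambda\cdot\log n})$. For symmetric Dirichlet memberships, this happens when $\alpha>|\beta|/2$ and does not happen when $\alpha<|\beta|/2$.

We have not determined the threshold at $\Lambda=1$, or the exact amplification constant for $K\ge3$. We also do not prove that the exact constant can be attained without knowing $\mu$ and $\beta$.

## 6 Consistency analysis

### 6.1 Hiding a change of one label

In this subsection Condition 2 holds with $\Lambda>1$. Fix a compact interval $I^+\supseteq I$ with $f>0$ on $I^+\times I^+$, and put $M=2\max_{I^+\times I^+}f\ge2$. For $a\in I^+$, let $\mathbb Q_a$ be the law of $(x,A^\circ)$ when $x_1=a$ and the other labels are i.i.d. with law $\mu$. Both lower bounds follow from the next statement.

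**Proposition 1.** *There is $c_0>0$ with the following property. Assume (2), and let $a,a'\in I^+$ satisfy*
$$|a-a'|\le c_0\min\{1,\Delta\Lambda^\ell/d\}.$$
*Then $(x,A^\circ)\sim\mathbb Q_a$ and $(x',A^{\circ\prime})\sim\mathbb Q_{a'}$ can be coupled so that, with probability at least $1-C/d$,*

1. *$\mathcal N_\Delta(A^\circ)\cap\mathcal N_\Delta(A^{\circ\prime})\neq\emptyset$;*
2. *$x$ and $x'$ differ in at most $n/d$ coordinates.*

The coupling compensates for the change at node 1 by changing the labels of its neighbours, then those of their neighbours, and so on. The changes shrink by a factor $\Lambda$ per generation in the distance
$$\operatorname{dist}(y,y')=\Big|\int_y^{y'}\tau(z)^{-1/2}dz\Big|\in[0,\infty].$$
After about $\ell$ generations, they are small enough to be absorbed by a few edges per node.

**Lemma 1.** *Let $b\in\{\beta,-\beta/(M-1)\}$ and $u\in(0,1)$. Let $Q(x)$ be the $u$-quantile of the probability measure $(1+bxy)\mu(dy)$. Then*
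$$\operatorname{dist}(Q(x),Q(x'))\le\Lambda^{-1}\operatorname{dist}(x,x')\quad\text{for }x,x'\in I,$$
$$\operatorname{dist}(Q(x),Q(x'))\le C|x-x'|\quad\text{for }x,x'\in I^+.$$
*Moreover, $|y-y'|\le C\operatorname{dist}(y,y')$ on $I$.*

### 6.2 Stability of the spectral embedding

The next lemma is deterministic. It uses a truncated Neumann expansion, in the spirit of [6].

**Lemma 2.** *Let $A$ be symmetric with $\|A\|_\infty\le D$ and $\lambda_{K+1}(A)\le\sigma$. Let $\hat U$ contain eigenvectors for its $K$ eigenvalues of largest modulus. Let $L$ be a $K\times K$ diagonal matrix with $|L_{kk}|\ge\lambda$, where $0<2\sigma\le\lambda\le D/2$. Put $t=\lceil\log n/(2\log(D/\sigma))\rceil$. For every $V\in\mathbb R^{n\times K}$ there is a $K\times K$ matrix $O$ with*
$$\|V-\hat UO\|_{2,\infty}\le\frac3\lambda\Big(\frac D\lambda\Big)^t\|AV-VL\|_{2,\infty}.$$

## 7 Tools

**Lemma 3 (Concentration).** *Let $P$ be deterministic with entries in $[0,D/n]$, where $\log n\le D\le n$, and put $E=A^\circ-P$. For fixed $a,b\in[-1,1]^n$, with probability at least $1-C/n$,*
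$$\|E\|\le C\sqrt D,\qquad \|Eb\|_\infty\le C\sqrt{D\log n},\qquad |a^{\mathsf T}Eb|\le C\sqrt{nD\log n},$$
$$\|A^\circ\operatorname{diag}(a)Eb\|_\infty\le CD\sqrt{\log n}.$$

*Proof.* The first bound is [11, Theorem 5.2], since the diagonal of $P$ adds at most $1$. The next two follow from Bernstein's inequality, which also shows that all degrees are at most $CD$.

The $i$-th entry in the last bound is $\sum_{j,l}A^\circ_{ij}a_jE_{jl}b_l$. Condition on row $i$, assuming that it has at most $CD$ ones. The terms with $l\in\{i,j\}$ contribute at most $CD$. The others sum to
$$\sum_{j<l,\ j,l\ne i}E_{jl}\,(A^\circ_{ij}a_jb_l+A^\circ_{il}a_lb_j).$$
These summands are independent, centered and bounded by $2$, with total variance at most $CD^2$. Bernstein's inequality and a union bound over $i$ finish the proof. ∎

The usual coordinatewise coupling of Bernoulli vectors bounds the expected number of disagreements. We need a bound that holds surely.

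**Lemma 4.** *Let $p,p'\in[w_0,1-w_0]^N$ with $w_0>0$ and $\sum_e|p_e-p'_e|\le\Delta w_0/2$. The product Bernoulli laws with means $p$ and $p'$ have a coupling in which at most $\Delta$ coordinates differ.*

*Proof.* By cutting the segment $[p,p']$ into $\Delta$ equal parts and composing couplings, we may assume $\Delta=1$. Denote the laws by $\pi=\otimes\pi_e$ and $\pi'=\otimes\pi'_e$, and put $\delta_e=|p_e-p'_e|$.

For every $v\in\{0,1\}^N$ and every $e$ with $\pi'_e(v_e)<\pi_e(v_e)$, move mass
$$\delta_e\prod_{i<e}\pi'_i(v_i)\prod_{i>e}\pi_i(v_i)$$
from $v$ to the point obtained by flipping coordinate $e$. The net inflow at $v$ telescopes:
$$\sum_e\big(\pi'_e(v_e)-\pi_e(v_e)\big)\prod_{i<e}\pi'_i(v_i)\prod_{i>e}\pi_i(v_i)=\pi'(v)-\pi(v).$$
The outflow from $v$ is at most
$$\pi(v)\sum_e\frac{\delta_e}{w_0}\prod_{i<e}\Big(1+\frac{\delta_i}{w_0}\Big)=\pi(v)\Big(\prod_e\Big(1+\frac{\delta_e}{w_0}\Big)-1\Big)\le(\exp(1/2)-1)\,\pi(v)<\pi(v).$$
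Leaving the remaining mass in place therefore defines a coupling. ∎

**Lemma 5.** *Let $G\sim G(n,D/n)$ with $C\log n\le D\le n$, and put*
$$k=\max\{0,\lfloor\log n/\log(2D)\rfloor-4\}.$$
*Let $V_j$ be the set of nodes at distance $j$ from node 1, and let $W=V_0\cup\dots\cup V_k$. Form a tree $\mathcal T$ on $W$ by joining each node of $V_j$, $1\le j\le k$, to its neighbour of smallest index in $V_{j-1}$. Let $H$ consist of the edges of $G\setminus\mathcal T$ that meet $W$. The level $j(e)$ of such an edge is the least $j$ for which it meets $V_j$. With probability at least $1-C/D$:*

1. *all degrees in $G$ are at most $2D$, and $|W|\le n/D$;*
2. *$H$ is a forest;*
3. *no edge of $H$ has level below $k/2$;*
4. *each node meets at most $k+5$ edges of $H$ of level below $k$.*

*Proof.* The degree bound follows from Chernoff's inequality. If $k=0$, then $H$ is a star and the remaining claims are trivial.

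Let $k\ge1$, so that $(2D)^{k+4}\le n<(2D)^{k+5}$. The degree bound implies $|V_j|\le(2D)^j$, and hence $|W|\le n/D^3$. Condition on any value of $\mathcal T$ with such layer sizes. This event only requires the edges of $\mathcal T$ to be present and certain other pairs to be absent. So the pairs outside $\mathcal T$ remain independent, each present with probability at most $D/n$.

A cycle of length $s$ in $H$ has at least $s/2$ nodes in $W$. The expected number of cycles is therefore at most
$$\sum_{s\ge3}2^s(|W|n)^{s/2}(D/n)^s\le\sum_{s\ge3}(2/\sqrt D)^s\le C/D .$$

An edge of level $j<k$ joins $V_j$ to $V_j\cup V_{j+1}$. The expected number of edges of level below $k/2$ is thus at most
$$\sum_{2j\le k-1}(2D)^{2j+2}/n\le2(2D)^{-3}.$$

Finally, edges of level below $k$ lie inside $W$. The probability that some node meets $k+6$ of them is at most
$$n(|W|D/n)^{k+6}\le nD^{-2(k+6)}\le D^{-2}.\qquad∎$$

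**Lemma 6** ([7, 15], in the form of [18, Theorem 3]). *Let $Z=\Theta F+N$, where $\Theta$ is as in Condition 1 and $F$ is a nonsingular $K\times K$ matrix. Suppose $\|N\|_{2,\infty}\le\varepsilon\le\lambda_K(F)/(1225\sqrt K)$. Then preconditioned SPA, applied to the rows of $Z$, returns a set $J$ such that, for some permutation matrix $\Pi$,*
$$\|Z[J,:]-\Pi F\|_{2,\infty}\le\big(432\,\lambda_1(F)/\lambda_K(F)+4\big)\varepsilon .$$

## 8 Proofs

### 8.1 Proof of Lemma 1

Taking $x=y$ in (1) shows that $\tau$ is bounded, which gives the last claim.

For the two values of $b$, the quantity $|b|/(1+bxy)$ equals $|\beta|/f(x,y)$ and $|\beta|/(M-f(x,y))$ respectively. Both are at most $|\beta|/f(x,y)$.

At an interior point $y$, the distribution function of $(1+bxy)\mu(dy)$ is $\mu((-\infty,y])-bx\,h(y)$. It is strictly increasing in $y$, and it is continuous and monotone in $x$. Hence $Q$ is continuous and monotone. It takes interior values on a possibly empty interval and is constant on either side of that interval. On the interval, implicit differentiation gives
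$$Q'(x)=\frac{b\,\tau(Q(x))}{1+bxQ(x)},\qquad\text{so}\qquad
\frac{|Q'(x)|}{\sqrt{\tau(Q(x))}}\le\frac{|\beta|\sqrt{\tau(Q(x))}}{f(x,Q(x))}.$$
The right side is at most $C$ for $x\in I^+$. By (1), it is at most $\Lambda^{-1}\tau(x)^{-1/2}$ for $x\in\operatorname{int}I$. Integrating from $x$ to $x'$ proves both bounds. ∎

### 8.2 Proof of Proposition 1

Put $\varepsilon=|a-a'|$, $D=Md$ and $w=f/M$. Then $w\in[w_0,1/2]$ on $I^+\times I^+$ for a constant $w_0>0$.

The clean graph can be generated in two stages. First draw $G\sim G(n,D/n)$ independently of the labels. Then keep each edge $uv$ of $G$ independently with probability $w(x_u,x_v)$. We use the same $G$ in both copies. If it fails a conclusion of Lemma 5, we complete the copies independently. Otherwise we fix $G$ and proceed as follows.

**Step 1: labels and tree edges.** Let $v$ be a child of $u$ in $\mathcal T$. Since $\mu$ is centered, the edge $uv$ is kept with probability $\int w(x_u,y)\mu(dy)=1/M$, whatever the value of $x_u$. Given $x_u$ and the state of this edge, $x_v$ has law $(1+bx_uy)\mu(dy)$. Here $b=\beta$ if the edge is kept, and $b=-\beta/(M-1)$ otherwise. The joint law of the labels in $W$ and the states of the tree edges is the product of these transitions.

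We generate both copies from the root downwards. Each tree edge gets the same state in both. The two labels of each child are quantiles of their respective laws at a common, fresh uniform variable. Nodes outside $W$ get common i.i.d. labels, so claim 2 holds. By Lemma 1,
$$|x_v-x'_v|\le C\varepsilon\Lambda^{-j}\qquad\text{for }v\in V_j,\ 0\le j\le k.\tag{3}$$

**Step 2: the remaining edges.** Edges of $G$ that avoid $W$ have equal probabilities of being kept, and we give them equal states. For $e\in H$, the two probabilities $p_e,p'_e$ satisfy $|p_e-p'_e|\le C\varepsilon\Lambda^{-j(e)}$ by (3). By Lemma 5, every node $u$ has
$$\sum_{e\in H,\ e\ni u}|p_e-p'_e|\le C\varepsilon\big(2D\Lambda^{-k}+(k+5)\Lambda^{-k/2}\big)\le C\varepsilon\,(d\Lambda^{-k}+1).\tag{4}$$

Put $\ell'=\min\{\ell,\log d/\log\Lambda\}$. The definition of $k$ gives
$$k\ge\ell'(1-C/\log d)-5\ge\ell'-C.$$
Hence $d\Lambda^{-k}\le C\max\{1,d\Lambda^{-\ell}\}$. For small enough $c_0$, the right side of (4) is therefore at most $\Delta w_0/2$.

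Root each component of the forest $H$. This partitions $H$ into stars, each joining a node to its children in $H$. Given both label vectors, we couple the edge states in each star by Lemma 4, independently over stars. In each copy, the edges outside $\mathcal T$ are then conditionally independent with the correct probabilities. So the marginal laws are exactly $\mathbb Q_a$ and $\mathbb Q_{a'}$.

**Step 3: a common corrupted graph.** The two graphs differ only on $H$. A node meets at most $\Delta$ differing edges in its own star, and at most one more leading to its parent in $H$. The difference is thus a forest of maximum degree at most $\Delta+1\le2\Delta$.

Colour its edges properly with $2\Delta$ colours. Flip the edges of the first $\Delta$ colours in $A^\circ$, and the edges of the other $\Delta$ colours in $A^{\circ\prime}$. The two resulting graphs coincide, which proves claim 1. ∎

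### 8.3 Proof of Theorem 1

Let $\varepsilon=c_0\min\{1,\Delta\Lambda^\ell/d\}$. Decreasing $c_0$ if necessary, fix a nondegenerate compact interval $I_0$ with $I_0+[0,c_0]\subset\operatorname{int}I$. Draw $a$ uniformly from $I_0$ and apply Proposition 1 with $a'=a+\varepsilon$. Then relabel the nodes of both copies by the same uniformly random permutation.

In each copy, the labels have a density of the form $n^{-1}\sum_i\varphi(x_i)$ with respect to $\mu^{\otimes n}$, where $0\le\varphi\le C$ and $\int\varphi\,d\mu=1$. This density has variance $O(1/n)$. So each copy is within $O(n^{-1/2})$ in total variation of the model in Condition 2.

With probability $1-O(1/d)$, both conclusions of Proposition 1 hold and some node with $\theta_i=\theta'_i$ has $\theta_{i1}\ge3/4$. The latter holds because a constant fraction of nodes have $\theta_{i1}\ge3/4$, while at most $n/d$ labels differ.

On this event, the node with label $a$ separates $\Theta$ from $\Theta'$. The unchanged node separates $\Theta$ from the column swap of $\Theta'$. Thus $\min_\Pi\|\Theta-\Theta'\Pi\|_{2,\infty}\ge c\varepsilon$. On a graph in $\mathcal N_\Delta(A^\circ)\cap\mathcal N_\Delta(A^{\circ\prime})$, the estimator has error at least $c\varepsilon/2$ for one of the copies.

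The two failure probabilities therefore sum to at least $1-O(1/d)$. Each is within $O(n^{-1/2})$ of the failure probability under Condition 2. By (2), the latter is at least $1/3$. ∎

### 8.4 Proof of Lemma 2

Put $R=AV-VL$. Iterating the identity $V=AVL^{-1}-RL^{-1}$ gives
$$V=A^tVL^{-t}-\sum_{s=0}^{t-1}A^sRL^{-s-1}.\tag{5}$$
We have $\|AX\|_{2,\infty}\le D\|X\|_{2,\infty}$ for every $X$, and $D/\lambda\ge2$. So the sum in (5) has $(2,\infty)$-norm at most $\lambda^{-1}(D/\lambda)^t\|R\|_{2,\infty}$.

The projection $Q=\mathbf I-\hat U\hat U^{\mathsf T}$ commutes with $A$, and $\|QA\|\le\sigma$. From $QV=(QA)QVL^{-1}-QRL^{-1}$ we get $\|QV\|_F\le2\|R\|_F/\lambda$. By the choice of $t$,
$$\|QA^tVL^{-t}\|_F\le\frac{2\sqrt n}{\lambda}\Big(\frac\sigma\lambda\Big)^t\|R\|_{2,\infty}\le\frac2\lambda\Big(\frac D\lambda\Big)^t\|R\|_{2,\infty}.$$
The claim follows from (5) with $O=\hat U^{\mathsf T}A^tVL^{-t}$. ∎

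### 8.5 Proof of Theorem 2

**Preliminaries.** For $j\in\{0,1\}$, put $j'=1-j$ and
$$c_j=\beta\int yg_j(y)\,\mu(dy)=\beta\int g_j'(y)h(y)\,dy,\qquad \omega_j(x)=\frac{f(x,y_j)}{\sqrt{\tau(y_j)}} .$$
The two formulas for $c_j$ agree by Fubini's theorem. The weights $\omega_j$ are bounded above and away from zero on $I$.

As the support of $g_j'$ shrinks to $y_j$, we have, uniformly in $x\in I$,
$$\frac1{|c_j|}\int f(x,y)g_j'(y)\omega_{j'}(y)\,\mu(dy)\ \longrightarrow\ \frac{f(x,y_j)\omega_{j'}(y_j)}{|\beta|\tau(y_j)}=\frac{f(y_0,y_1)}{|\beta|\sqrt{\tau(y_0)\tau(y_1)}}\,\omega_j(x).$$
We fix the supports small enough that, for some $\Lambda_0<\Lambda'$,
$$\int f(x,y)g_j'(y)\omega_{j'}(y)\,\mu(dy)\le\Lambda_0|c_j|\,\omega_j(x)\qquad(x\in I,\ j=0,1).\tag{6}$$
We also fix $\Lambda_1\in(\Lambda_0,\Lambda')$ with $\Lambda_1\ne1$.

Write $|v|_2=\|v\|/\sqrt n$ and
$$r=\frac{\Delta+\log n}{d}+\sqrt{\frac{\log n}{n}},\qquad \eta=r+\sqrt{\frac{\log n}{d}} .$$
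Steps 1–3 use only $\Delta\le d/C$. By (2), we may assume that $\eta$ is below any prescribed constant. For vectors, $O(\cdot)$ refers to $\|\cdot\|_\infty$.

Apply Hoeffding's inequality to the empirical means of the finitely many bounded functions of the labels used below. Apply Lemma 3 to the same functions, conditionally on $x$. The resulting event has probability at least $1-C/n$, and the rest of the proof is deterministic on it.

On this event, every $A\in\mathcal N_\Delta(A^\circ)$ satisfies $\|A\|\le\|A\|_\infty\le Cd$ and $\|A-P\|\le\sigma$, where $\sigma=C\sqrt d+\Delta\le C\eta d$. For each of the functions $\varphi$ in question,
$$d^{-1}(A\varphi(x))_i=\int f(x_i,y)\varphi(y)\,\mu(dy)+O(\eta).\tag{7}$$

Put $\Phi_j(z)=Ag_j(z)/(dc_j)$. Since $c_j$ has the sign of $\beta$, the iteration is $z^s=S(\Phi_j(z^{s-1}))$ with $j=s\bmod2$.

**Step 1: reference vectors.** We compare the iterates with vectors that already contain the first-order sampling noise, so that this noise is not amplified. Define
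$$v^{(j)}=\frac{A^\circ g_j(x)}{dc_j},\qquad \xi^{(j)}=\frac{Eg_j(x)}{dc_j},\qquad x^{(j)}=S(v^{(j)}).$$
Then $v^{(j)}=x+\xi^{(j)}+O(r)$ and $\|\xi^{(j)}\|_\infty^2\le C\log n/d\le Cr$. By Lemma 3, both $\mathbf 1^{\mathsf T}\xi^{(j)}/n$ and $x^{\mathsf T}\xi^{(j)}/n$ are $O(r)$. So $v^{(j)}$ has mean $O(r)$ and standard deviation $\nu+O(r)$. It follows that
$$x^{(j)}=x+\xi^{(j)}+O(r)=x+O(\eta).\tag{8}$$

Taylor's formula gives
$$g_j(x^{(j')})=g_j(x)+\operatorname{diag}(g_j'(x))\,\xi^{(j')}+O(r).$$
By the last bound of Lemma 3, the product of $A^\circ$ with the middle term is $O(\sqrt{\log n})$. Also, $(A-A^\circ)g_j(x^{(j')})=O(\Delta)$. Therefore
$$\Phi_j(x^{(j')})=v^{(j)}+O(r).\tag{9}$$

**Step 2: mean-square error.** After double centering, $P$ becomes the rank-one matrix $(d\beta/n)(x-\bar x\mathbf 1)(x-\bar x\mathbf 1)^{\mathsf T}$. By the Davis–Kahan theorem, $z^0$ is within $C\eta$ of $x$ or of $-x$ in $|\cdot|_2$.

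If $\mu$ is not symmetric, it is at a fixed positive Wasserstein distance from its reflection. The algorithm then picks the sign of $x$, outside an event of probability $O(1/n)$ that depends only on $x$. If $\mu$ is symmetric, $(-x,A^\circ)$ has the same law as $(x,A^\circ)$. We then impose the good event for both and replace $x$ by $-x$ if needed, which only swaps the communities. So we may assume $|z^0-x|_2\le C\eta$.

The differential of $S$ at $v$ is $\nu/\mathrm{sd}(v)$ times the orthogonal projection $\Pi_v$ onto $\{\mathbf 1,v\}^\perp$. Let $|z-x|_2\le\delta$ for a small constant $\delta$, and put $v=\Phi_j(z)$. By (8) and (9), $|v-x|_2\le C(\delta+\eta)$. Hence $|\Pi_vx|_2=|\Pi_v(x-v)|_2\le C(\delta+\eta)$. Since $P=(d/n)(\mathbf 1\mathbf 1^{\mathsf T}+\beta xx^{\mathsf T})$, we obtain
$$\|\Pi_vA\|\le\|\Pi_vP\|+\sigma\le C(\delta+\eta)d .$$
The differential of $S\circ\Phi_j$ at $z$ thus has norm at most $C(\delta+\eta)$. Fix $\delta$ so that this is at most $1/2$ for all small $\eta$.

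Put $e^s=z^s-x^{(s\bmod2)}$. By (9) and induction, the iterates stay in the ball $|z-x|_2\le\delta$ and satisfy $|e^s|_2\le\frac12|e^{s-1}|_2+Cr$. Consequently,
$$|e^s|_2\le C_1r\qquad\text{for }s\ge\log_2n.\tag{10}$$

**Step 3: uniform error.** We claim that the following holds for a sufficiently small constant $\delta'>0$. Let $s-1\ge\log_2n$ and $j=s\bmod2$. Suppose that $e^{s-1}=X+Y$, where
$$|X_i|\le a\,\omega_{j'}(x_i)\ \text{ for all }i,\qquad a\le\delta',\qquad |Y|_2\le C_1r.$$
Then $e^s=X'+Y'$, where
$$|X'_i|\le(\Lambda_1a+Cr)\,\omega_j(x_i)\ \text{ for all }i,\qquad |Y'|_2\le C_2(\sigma/d)|Y|_2.\tag{11}$$

To prove this, put $v=\Phi_j(z^{s-1})$. By (9) and (10), $|v-v^{(j)}|_2\le Cr$. So the means of these two vectors differ by $O(r)$, and so do their standard deviations. Since $\|v^{(j)}\|_\infty\le C$, we get
$$e^s=S(v)-S(v^{(j)})=\gamma\,(v-v^{(j)})+O(r),\qquad\text{where }\gamma=\nu/\mathrm{sd}(v)=1+O(r).$$
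Define
$$u=g_j(x^{(j')}+X)-g_j(x^{(j')}),\qquad w=g_j(x^{(j')}+X+Y)-g_j(x^{(j')}+X).$$
Then $|w|_2\le C|Y|_2$, and $\|Pw\|_\infty\le Cd|w|_2\le Cdr$. Using (9) again,
$$e^s=\frac{\gamma\,Au}{dc_j}+\frac{\gamma\,(A-P)w}{dc_j}+O(r).$$

Let $Y'$ be the middle term and $X'$ the rest. The bound on $Y'$ is immediate. By (8) and the mean value theorem,
$$|u_i|\le\big(g_j'(x_i)+C(\eta+a)\big)\,a\,\omega_{j'}(x_i).$$
The entries of $A$ are nonnegative, so (7) with $\varphi=g_j'\omega_{j'}$, followed by (6), gives
$$\frac{\gamma\,|(Au)_i|}{d|c_j|}\le\big(\Lambda_0+C(\eta+a)\big)\,a\,\omega_j(x_i).$$
For small $\eta$ and $\delta'$, the factor in parentheses is at most $\Lambda_1$. This proves (11).

**Step 4: conclusion.** Let $t$ be the least integer with $\sqrt n\,(C_2\sigma/d)^t\le1$. Since $C_2\sigma/d\le1/2$, we have $t\le\lceil\log_2n\rceil$.

Apply (11) to the last $t$ iterations, starting from $X=0$ and using (10). At the end, $\|Y\|_\infty\le\sqrt n\,|Y|_2\le C_1r$. Together with (8), this yields
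$$\mathrm{err}_\infty\le C\eta+Cr\sum_{s=0}^{t-1}\Lambda_1^s .\tag{12}$$
The requirement $a\le\delta'$ is met if $r\sum_{s<t}\Lambda_1^s$ is below a small constant. Otherwise (12) is trivial, because the output is clipped.

If $\Lambda_1<1$, the sum is bounded. This covers the case $\Lambda'\le1$ for all $\Delta\le d/C$. If $\Lambda_1>1$ and $\Delta\le\sqrt d$, then $t\le1+\log n/(\log d-C)$, so the sum is at most $C(\Lambda')^\ell$ for large $d$.

It remains to absorb the term $\sqrt{\log n/n}$ in $r$. If $d\le\sqrt n$, it is at most $\log n/d$. Otherwise $\ell\le2$, and its contribution is $O(\sqrt{\log n/d})$. ∎

### 8.6 Proof of Theorem 3

**(a)** Write $P=ULU^{\mathsf T}$ with $U=\Theta F$, where $U$ has orthonormal columns. We have $\|\Theta\|\le\sqrt n$ and
$$d/\kappa\le\lambda_K(P)\le\lambda_K(\Theta)\,\|B\|\,\|\Theta\|.$$
Since $\|B\|\le Kd/n$, this gives $\lambda_K(\Theta)\ge\sqrt n/(K\kappa)$. It also gives $\|B\|\ge d/(\kappa n)$. The singular values of $F$ are the reciprocals of those of $\Theta$, so those of $\sqrt nF$ lie in $[1,K\kappa]$. In particular, $\sqrt n\,U$ has bounded entries.

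Put $V=A^\circ UL^{-1}=U+EUL^{-1}$. Then
$$AV-VL=(A-A^\circ)V+A^\circ EUL^{-1}.$$
By Lemma 3, with probability at least $1-C/n$, every $A\in\mathcal N_\Delta(A^\circ)$ satisfies
$$\sqrt n\,\|V-U\|_{2,\infty}\le C\sqrt{\log n/d},\qquad \sqrt n\,\|AV-VL\|_{2,\infty}\le C(\Delta+\log n),$$
$$\|A\|_\infty\le3d/2,\qquad \lambda_{K+1}(A)\le\|A-P\|\le C\sqrt d .$$

Apply Lemma 2 with $D=3d/2$, $\lambda=d/\kappa$ and $\sigma=C\sqrt d$. Here $t\le1+\log n/(\log d-C)$, so $(3\kappa/2)^t\le C(2\kappa)^\ell$. We obtain $U=\hat UO+N$ with $\sqrt n\|N\|_{2,\infty}\le C\zeta$.

Since $\zeta\le c$, we have $\|N\|\le1/2$, so the singular values of $O$ lie in $[1/2,3/2]$. Therefore
$$Z:=\sqrt n\,\hat U=\Theta F_1+N_1,\qquad \|N_1\|_{2,\infty}\le C\zeta,$$
where $F_1=\sqrt nFO^{-1}$ has singular values in $[2/3,2K\kappa]$.

Scaling does not affect the indices selected by SPA. After relabelling the communities, Lemma 6 gives $\|Z[J,:]-F_1\|_{2,\infty}\le C\zeta$. Hence
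$$\hat\Theta-\Theta=\big(\Theta(F_1-Z[J,:])+N_1\big)\,Z[J,:]^{-1}$$
has $(2,\infty)$-norm at most $C\zeta$. This bounds $\mathrm{err}_\infty$. It also bounds $\mathrm{err}_\Theta$, since $\|\Theta\|_F\ge\sqrt{n/K}$.

The pseudoinverse of $\hat\Theta$ is $\hat F\hat U^{\mathsf T}$. Thus $\hat B=\hat\Theta^+A(\hat\Theta^+)^{\mathsf T}$, while $B=\Theta^+P(\Theta^+)^{\mathsf T}$. We have $\|\Theta^+\|\le C/\sqrt n$ and $\|\hat\Theta^+-\Theta^+\|\le C\zeta/\sqrt n$. It follows that
$$\|\hat B-B\|\le C(\zeta d+\sqrt d)/n\le C\zeta\|B\| .$$

**(b)** Take $\beta=7/\kappa\le1/4$, $I^+=[-3/2,3/2]$ and
$$\mu=\tfrac14\delta_{-1}+\tfrac14\delta_1+\tfrac12\mathrm{Unif}[-1,1].$$
This law has variance $2/3$ and $\tau(y)=1+(1-y^2)/2\le3/2$. By (1),
$$\Lambda\ge\frac{2(1-\beta)}{3\beta}\ge\frac{\kappa}{14}\ge2.$$

Put $n_1=n$ if $K=2$, and $n_1=\lceil n/2\rceil$ otherwise. On the first $n_1$ nodes, use the law $\mathbb Q_a$ with degree parameter $d_1=n_1d/(2n)\in[d/4,d/2]$, so that $P_{ij}=\frac d{2n}f(x_i,x_j)$. Split the other nodes evenly into $K-2$ pure communities, with internal edge probability $d/n$ and no external edges.

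We compare $a=1$ with $a'=1+\varepsilon$, where $\varepsilon=c\min\{1,(\Delta/d)(\kappa/14)^\ell\}\le1/2$. Since $\log n_1/\log d_1\ge\ell-1$, Proposition 1 applies for small $c$. The additional communities are taken identical in the two copies.

For either value of $a$, the first $n_1$ nodes form an MMSB with
$$\theta_{i1}=\frac{1+x_i}{1+a},\qquad \theta_{i2}=1-\theta_{i1},\qquad
(B_{kl})_{k,l\le2}=\frac d{2n}\begin{pmatrix}1+\beta a^2&1-\beta a\\1-\beta a&1+\beta\end{pmatrix}.$$
Node 1 is pure for community 1, and with high probability there are pure nodes for community 2. The nonzero eigenvalues of this block of $P$ are $(1+o_P(1))d_1$ and $(1+o_P(1))\,2\beta d_1/3$, where $2\beta d_1/3\ge7d/(6\kappa)$. Each additional block has an eigenvalue of at least $d/(3K)\ge d/\kappa$. So both pairs of parameters lie in $\mathcal P$ with probability $1-o(1)$.

The traces of $B$ and $B'$ differ by at least $\beta\varepsilon d/n$, and both matrices have Frobenius norm at most $Kd/n$. They are therefore at relative distance at least $c\varepsilon$ under every relabelling.

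With probability $1-o(1)$, at least $n/10$ nodes have $x_i=x'_i=1$. Their rows in $\Theta$ are coordinate vectors. Their rows in $\Theta'$ equal $(\frac2{2+\varepsilon},\frac\varepsilon{2+\varepsilon},0,\dots,0)$, which is at distance at least $\varepsilon/3$ from every coordinate vector. Hence $\min_\Pi\|\Theta\Pi-\Theta'\|_F\ge c\varepsilon\sqrt n$, while both matrices have Frobenius norm at most $\sqrt n$.

Fix either loss. On the common corrupted graph, the estimator has loss at least $c\varepsilon$ in one of the copies. So for one value of $a$, with probability at least $1/2-o(1)$, the parameters lie in $\mathcal P$ and some admissible $A$ causes this loss. Conditioning on the labels yields a fixed pair $(\Theta,B)\in\mathcal P$ for which the probability is at least $1/3$. ∎
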